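# Sharp Bounds for Box–Cox Correlations of Bivariate Extreme Value Copulas

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A copula fixes the rank correlations of two random variables, but their Pearson correlation also depends on the margins. For an extreme value copula the natural margins are the generalized extreme value distributions. Each such copula therefore has a whole curve of correlations, indexed by the common shape parameter of the margins. Background on these distributions can be found in Beirlant *et al.* [1].

Throughout, $X$ and $Y$ are unit exponential variables whose joint survival function has the form given by Pickands [15],

$$S(x,y)=\exp\left\{-(x+y)A\left(\frac{y}{x+y}\right)\right\}. \tag{1}$$

Here $A$ belongs to the class $\mathcal A$ of convex functions on $[0,1]$ with $\max(t,1-t)\le A(t)\le 1$. The lower bound is complete dependence, and the upper bound, denoted by $\Pi$, is independence. We write $\mathcal A_s$ for the symmetric members, those with $A(t)=A(1-t)$.

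Three symmetric models will be used. The logistic model is

$$A(t)=\{t^q+(1-t)^q\}^{1/q},\qquad 1<q<\infty. \tag{2}$$

The Marshall–Olkin model and the *truncated model* are

$$M_\theta(t)=1-\theta\min(t,1-t),\qquad T_w(t)=1-\min(t,1-t,w), \tag{3}$$

with $0\le\theta\le1$ and $0\le w\le1/2$.

Let $\varphi_\lambda(x)=(x^\lambda-1)/\lambda$, with $\varphi_0=\log$, be the transformation of Box and Cox [2]. We study the *correlation curve*

$$\rho_A(\lambda)=\mathrm{Cor}[\varphi_\lambda(X),\varphi_\lambda(Y)],\qquad \lambda>-1/2. \tag{4}$$

Since $-\varphi_\lambda(X)$ has the generalized extreme value distribution with shape $-\lambda$, this covers every shape for which the variance is finite.

Formulas for $\lambda=1$ and $\lambda=0$ are classical; see Tawn [20] and Segers [18]. Suzukawa [19] obtained a formula for all $\lambda>0$ while studying Box–Cox estimators of $A$. That paper states without proof that the curve of $M_\theta$ is non-increasing on $[0,\infty)$. After comparisons under $M_\theta$ and (2), it recommends $\lambda=1/5$ over the estimator of Capéraà, Fougères and Genest (CFG) [4], and it leaves the effect of asymmetry open. Koch [9] studied correlations of powers under the Hüsler–Reiss model, and Bücher and Staud [3] found the maximal correlation of Marshall–Olkin distributions.

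For the whole class $\mathcal A$, Hürlimann [6], Mroz and Trutschnig [14] and Lebedev [12] proved inequalities between two of Kendall's tau, Spearman's rho and the tail dependence coefficient. Kamnitui *et al.* [7] studied the subclasses in which one rank correlation is fixed. Molchanov [13] expressed several dependence coefficients through convex sets. We know of no earlier description of the joint range of the correlations (4), even for two exponents.

In this paper we determine that range for any finite number of exponents, without assuming symmetry or smoothness. When $k$ correlations are prescribed, either they determine $A$, or every further correlation ranges over an interval whose ends are attained by the same two piecewise linear functions. For $k=1$ these are $M_\theta$ and $T_w$. The proof rests on a symmetrization that leaves the whole curve unchanged.

We also show that the curve is strictly decreasing unless $A$ is independence or complete dependence, and that its limit at $-1/2$ is the maximal correlation. For symmetric $A$ and known margins, we obtain the best possible bounds on the asymptotic variance of Suzukawa's estimator of $A(1/2)$, given $A(1/2)$ and the variance of the CFG estimator.

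Section 2 gives a representation of the curve and the maximal correlation. Section 3 treats symmetrization and identifiability. The sharp bounds are stated in Section 4 and applied to the estimators in Section 5. Proofs are deferred to the Appendix.

## 2. The correlation curve of a Pickands dependence function

For $u\in\mathbb R$ put $t(u)=1/(1+e^{-2u})$ and

$$g_A(u)=2\cosh(u)\,A(t(u)), \tag{5}$$

so that $S(re^{-u},re^u)=\exp\{-rg_A(u)\}$. Derivatives are right derivatives throughout. We have $g_A'=2\sinh(u)A(t(u))+A'(t(u))/\cosh u$. Differentiating once more gives the identity of measures

$$dg_A'(u)-g_A(u)\,du=\frac{d\{A'(t(u))\}}{\cosh u}. \tag{6}$$

Hence the functions $g_A$, $A\in\mathcal A$, are exactly the convex functions $g$ with

$$dg'\ge g\,du,\qquad e^{|u|}\le g(u)\le2\cosh u. \tag{7}$$

In particular $g_A$ is strictly convex, with a minimum $m_A\in[1,2]$.

Let $L_A(z)$ be the length of the interval $\{u:g_A(u)\le z\}$. It is continuous, zero for $z\le m_A$, and strictly increasing afterwards. By (7), $0\le 2\log z-L_A(z)=O(z^{-2})$. Thus

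$$J_A(\lambda)=\int_{-\infty}^{\infty}\int_{e^{|u|}}^{g_A(u)}z^{-2\lambda-1}\,dz\,du=\int_1^\infty z^{-2\lambda-1}\{2\log z-L_A(z)\}\,dz \tag{8}$$

is finite and analytic for $\lambda>-1$. The following lemma rewrites the formula of Suzukawa [19] in a form that also covers negative exponents.

**Lemma 1.** *For $A\in\mathcal A$ and $\lambda>-1/2$,*

$$E\left[\{\varphi_\lambda(X)-\varphi_\lambda(Y)\}^2\right]=4\Gamma(1+2\lambda)J_A(\lambda),\qquad \rho_A(\lambda)=1-\frac{J_A(\lambda)}{J_\Pi(\lambda)}. \tag{9}$$

We add two endpoints to the curve. The value $\rho_A(-1/2)$ is defined by the second formula in (9), and it is the limit as $\lambda\downarrow-1/2$. At the other end we use the convention

$$\rho_A(\infty)=2-m_A,\qquad J_A(\infty)=m_A-1. \tag{10}$$

This is not the limit of the curve. For symmetric $A$, it makes $\rho_A(\infty)$ equal to the tail dependence coefficient $2-2A(1/2)$.

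The next theorem shows that arbitrary transformations cannot raise the correlation above its supremum over the Box–Cox family.

**Theorem 2.** *For every $A\in\mathcal A$,*

$$\sup_{f_1,f_2}\mathrm{Cor}[f_1(X),f_2(Y)]=\rho_A(-1/2)=\frac14\int_0^1\frac{1-A(t)}{\{t(1-t)\}^{3/2}}\,dt, \tag{11}$$

*where the supremum is over all measurable functions giving finite positive variances.*

For $A(t)=1-\min\{\theta_1(1-t),\theta_2t\}$ the value is $\sqrt{\theta_1\theta_2}$, which is the result of Bücher and Staud [3]. Our proof is an elementary form of the Poisson chaos expansion, for which see Last and Penrose [11]. Chang and Chen [5] obtained related formulas for Lévy processes.

## 3. Symmetrization and Identifiability

The curve depends on $A$ nonlinearly, so averaging $A(t)$ and $A(1-t)$ does not in general preserve it. We instead move each level interval of $g_A$ until it is centered at the origin.

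This is Steiner symmetrization of the region above the graph of $g_A$; see Pólya and Szegő [16]. It is classical that the operation preserves convexity. We need it to preserve the stronger condition $dg'\ge g\,du$.

**Theorem 3.** (i) *For $A,B\in\mathcal A$ the following are equivalent: the correlation curves coincide; $L_A=L_B$; the product $XY$ has the same distribution under $A$ and $B$.*

(ii) *For every $A\in\mathcal A$ there is exactly one $A^*\in\mathcal A_s$ with the same correlation curve. It is determined by $\{g_{A^*}\le z\}=[-L_A(z)/2,\,L_A(z)/2]$ for $z\ge m_A$, and $A^*(1/2)=m_A/2\le A(1/2)$.*

Thus asymmetric copulas produce no new curves. Call $A$ *strongly convex* on a nondegenerate interval if $A(t)-ct^2$ is convex there for some $c>0$.

**Theorem 4.** *A function $A\in\mathcal A$ is the only member of $\mathcal A$ with its correlation curve if and only if it is symmetric and is not strongly convex on any interval. Otherwise uncountably many members share its curve. If $A$ is symmetric, these can be chosen to agree with $A$ near $t=1/2$.*

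So $M_\theta$, $T_w$ and all other symmetric piecewise linear functions are identified by their curves within the whole of $\mathcal A$. The logistic model (2) is not.

## 4. Sharp Bounds and the Marshall–Olkin model

Functions $A\in\mathcal A_s$ correspond one-to-one to probability measures $\nu_A$ on $[0,1/2]$ through

$$A(t)=1-\int\min(t,1-t,w)\,\nu_A(dw). \tag{12}$$

The distribution function of $\nu_A$ is $F_A=1+A'$ on $[0,1/2)$.

Suppose that the support of $\nu_A$ consists of $p$ points of $(0,1/2)$ and $p_0$ of the two endpoints. We call

$$\operatorname{ord}A=2p+p_0-1$$

the *order* of $A$. It counts the free parameters, and it is infinite when the support is infinite. A function of finite order is of *upper type* if $\nu_A(\{1/2\})>0$, and of *lower type* otherwise. We put $\varepsilon(A)=1$ and $\varepsilon(A)=-1$ in the two cases.

The functions of order zero are independence and complete dependence. Those of order one are $M_\theta$ with $0<\theta<1$, of upper type, and $T_w$ with $0<w<1/2$, of lower type.

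These notions follow the principal representations of the Markov–Krein moment theory; see Karlin and Studden [8] and Krein and Nudel'man [10]. That theory concerns linear functionals of a measure, whereas $\rho_A(\lambda)$ is nonlinear in $\nu_A$ for $-1/2<\lambda<\infty$. The next two lemmas carry its method of counting zeros over to our setting.

**Lemma 5.** *Let $A,B\in\mathcal A_s$ be distinct, with $\operatorname{ord}A=d<\infty$. Then $\rho_A-\rho_B$ has at most $d$ zeros in $[-1/2,\infty]$. If it has exactly $d$, then its sign at any other point $\mu$ is $(-1)^j\varepsilon(A)$, where $j$ is the number of zeros greater than $\mu$.*

**Lemma 6.** *Let $\lambda_1,\dots,\lambda_k\in[-1/2,\infty]$ be distinct, and let $A\in\mathcal A_s$ have order at least $k$. Then every vector sufficiently close to $(\rho_A(\lambda_i))_{i=1}^k$ equals $(\rho_B(\lambda_i))_{i=1}^k$ for some $B\in\mathcal A_s$ of infinite order.*

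Our main result is the following.

**Theorem 7.** *Let $A\in\mathcal A$ and $-1/2\le\lambda_1<\dots<\lambda_k\le\infty$, and put*

$$\mathcal F=\{B\in\mathcal A:\ \rho_B(\lambda_i)=\rho_A(\lambda_i),\ i=1,\dots,k\}.$$

(i) *If $\operatorname{ord}A^*<k$, then $\mathcal F=\{A\}$.*

(ii) *If $\operatorname{ord}A^*\ge k$, then $\mathcal F$ contains exactly two symmetric functions of order $k$: a function $A^+$ of upper type and a function $A^-$ of lower type. Let $\mu\in[-1/2,\infty]$ differ from all the $\lambda_i$, and let $j=\#\{i:\lambda_i>\mu\}$. Then*

$$(-1)^j\rho_{A^-}(\mu)<(-1)^j\rho_B(\mu)<(-1)^j\rho_{A^+}(\mu) \tag{13}$$

*for every $B\in\mathcal F\setminus\{A^-,A^+\}$. The two bounds are distinct, and every value between them is attained by a symmetric member of $\mathcal F$.*

In case (ii), (13) therefore cannot be improved. The case $k=1$ shows that the Marshall–Olkin model is extremal: among all curves through a given point, its curve is the highest to the right of that point.

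**Corollary 8.** *Let $A\in\mathcal A$ be neither independence nor complete dependence.*

(i) *For each $\lambda\in[-1/2,\infty]$ there are unique $\theta$ and $w$ with $\rho_{M_\theta}(\lambda)=\rho_{T_w}(\lambda)=\rho_A(\lambda)$. They satisfy*

$$\rho_{T_w}(\mu)\le\rho_A(\mu)\le\rho_{M_\theta}(\mu),\qquad \lambda<\mu\le\infty, \tag{14}$$

*and the reverse inequalities for $-1/2\le\mu<\lambda$. Equality holds only for $A=T_w$ and $A=M_\theta$, respectively.*

(ii) *The function $\rho_A$ is strictly decreasing on $[-1/2,\infty)$.*

For example, let $r=\mathrm{Cor}[X,Y]$ and $v=1-\sqrt{1-r}$. The exact range of the correlation under Gumbel margins is

$$\frac{12}{\pi^2}\int_{(1-r)/(1+r)}^1\frac{\log(1+x)}{x}\,dx\le\mathrm{Cor}[\log X,\log Y]\le\frac{12}{\pi^2}\int_0^{v}\frac{-\log x}{1+x}\,dx. \tag{15}$$

The exact range of the maximal correlation is

$$\frac{2r}{1+r}\le\sup_{f_1,f_2}\mathrm{Cor}[f_1(X),f_2(Y)]\le\frac{2\sqrt v}{1+v}. \tag{16}$$

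For the two positive values of $r$ used in the simulations of [19], these ranges are as follows, to three decimals.

| $r$ | Gumbel margins | Maximal correlation |
|---|---|---|
| $1/3$ | $[0.455,\ 0.561]$ | $[0.500,\ 0.724]$ |
| $2/3$ | $[0.768,\ 0.837]$ | $[0.800,\ 0.914]$ |

## 5. Asymptotic Variances of the Box–Cox Estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), and let $\lambda\ge0$. At $t=1/2$, both weights proposed by Suzukawa [19] equal $2^{\lambda-1}$. Put

$$W_\lambda=\varphi_\lambda\{2\min(X,Y)\}-2^{\lambda-1}\{\varphi_\lambda(X)+\varphi_\lambda(Y)\}.$$

The estimator $\hat A_\lambda$ of $A(1/2)$ is defined by equating $\varphi_\lambda(1/\hat A_\lambda)$ to the sample mean of $W_\lambda/\Gamma(1+\lambda)$ plus a known centering constant. For $\lambda=0$ it is the CFG estimator with equal weights. By Theorem 4 of [19], $\sqrt n\{\hat A_\lambda-A(1/2)\}$ is asymptotically normal with mean zero and variance

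$$V_\lambda(A)=\{A(1/2)\}^{2\lambda+2}\,\frac{\mathrm{Var}[W_\lambda]}{\{\Gamma(1+\lambda)\}^2}. \tag{17}$$

**Lemma 9.** *For $A\in\mathcal A$, $\lambda\ge0$ and $\eta=2A(1/2)$,*

$$V_\lambda(A)=\frac{\eta^2}{4}\left[\frac{\Gamma(1+2\lambda)}{\{\Gamma(1+\lambda)\}^2}\,\eta^{2\lambda}J_A(\lambda)-\{\varphi_\lambda(\eta)\}^2\right]. \tag{18}$$

This describes the effect of asymmetry at $t=1/2$: the variances depend on $A$ only through $A^*$ and the number $A(1/2)$. By Theorem 4, each logistic model shares all the variances $V_\lambda$ with uncountably many asymmetric models.

**Corollary 10.** *Let $A\in\mathcal A_s$ have order at least $k$, and let $0\le\lambda_1<\dots<\lambda_{k-1}<\lambda_k=\infty$. Let $B$ range over the symmetric functions with $B(1/2)=A(1/2)$ and $V_{\lambda_i}(B)=V_{\lambda_i}(A)$ for $i<k$. Then, for each finite $\lambda\ge0$, the values $V_\lambda(B)$ fill exactly the closed interval with endpoints $V_\lambda(A^-)$ and $V_\lambda(A^+)$.*

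*In particular, take $k=2$ and $\lambda_1=0$, so that $A(1/2)$ and the CFG variance are prescribed. Then*

$$V_\lambda(A^-)\le V_\lambda(B)\le V_\lambda(A^+)\qquad\text{for all }\lambda>0,$$

*where $A^-(t)=1-\theta\min(t,1-t,w)$, and $\theta\in(0,1)$ and $w\in(0,1/2)$ are uniquely determined by the two prescribed values.*

Since the Marshall–Olkin model is one of the two extremes in (14), it is natural to compare the estimators under the other. Put $\delta=\frac12\log\{(1-w)/w\}$. For every fixed $\lambda>0$, as $w\uparrow1/2$,

$$\frac{V_\lambda(T_w)}{V_0(T_w)}\sim\frac{3}{\delta}\left[\frac{\Gamma(1+2\lambda)}{\{\Gamma(1+\lambda)\}^2}-1\right]\longrightarrow\infty. \tag{19}$$

The preference for $\lambda=1/5$ thus cannot be extended to all symmetric models, even up to a constant factor in the variance.

## 6. Concluding Remarks

We have found the exact constraints among finitely many Box–Cox correlations of a bivariate extreme value copula. Symmetrization reduces the problem to symmetric functions, and two piecewise linear functions then give all the sharp bounds at once.

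Apart from Theorem 2, the results use the same exponent on both margins. The variance bounds concern known margins, symmetric functions and the point $t=1/2$. Symmetry is needed there because symmetrization may change $A(1/2)$. We have not treated unequal exponents, other values of $t$, or higher dimensions.

## Appendix

### Proof of Lemma 1.

We have

$$\{\varphi_\lambda(X)-\varphi_\lambda(Y)\}^2=\int_0^\infty\!\!\int_0^\infty(xy)^{\lambda-1}\{I(X>x)-I(Y>x)\}\{I(X>y)-I(Y>y)\}\,dx\,dy,$$

and the integrand is nonnegative. Its expectation is therefore

$$2\int_0^\infty\!\!\int_0^\infty(xy)^{\lambda-1}\{e^{-\max(x,y)}-S(x,y)\}\,dx\,dy.$$

Substitute $(x,y)=(re^{-u},re^u)$, with Jacobian $2r$. The expression becomes

$$4\int_{-\infty}^\infty\int_{e^{|u|}}^{g_A(u)}\int_0^\infty r^{2\lambda}e^{-rz}\,dr\,dz\,du=4\Gamma(1+2\lambda)J_A(\lambda).$$

The same expectation equals $2\mathrm{Var}[\varphi_\lambda(X)]\{1-\rho_A(\lambda)\}$. Dividing by the identity for $\Pi$ gives the second formula. $\square$

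### Proof of Theorem 2.

The spectral representation (see [1], Chapter 8) provides a measure $H$ on $[0,1]$ with $\int s\,H(ds)=\int(1-s)\,H(ds)=1$ such that

$$S(x,y)=e^{-x-y+K(x,y)},\qquad K(x,y)=\int\min\{sx,(1-s)y\}\,H(ds).$$

Put $R=\int\sqrt{s(1-s)}\,H(ds)\le1$. We have $K(e^{-u},e^u)=2\cosh u-g_A(u)$ and $J_\Pi(-1/2)=2$. Also $\int\min\{se^{-u},(1-s)e^u\}\,du=2\sqrt{s(1-s)}$. Hence

$$\rho_A(-1/2)=\frac12\int_{-\infty}^\infty\{2\cosh u-g_A(u)\}\,du=R. \tag{20}$$

The substitution $t=t(u)$ gives the integral in (11). Taking $f_1=f_2=\varphi_\lambda$ and letting $\lambda\downarrow-1/2$ shows that the supremum is at least $R$.

For the reverse inequality it suffices, by density in $L^2$, to consider smooth $f_1,f_2$ with compact support in $(0,\infty)$. Hoeffding's covariance identity gives

$$\mathrm{Cov}[f_1(X),f_2(Y)]=\sum_{n\ge1}\frac{C_n}{n!},\qquad C_n=\iint f_1'(x)e^{-x}f_2'(y)e^{-y}K(x,y)^n\,dx\,dy.$$

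On $(0,\infty)^n$ define

$$F_{i,n}(r_1,\dots,r_n)=\int_{\max_l r_l}^\infty f_i'(x)e^{-x}\,dx,\qquad i=1,2.$$

For $0<s<1$ we have $\min\{sx,(1-s)y\}=\int_0^\infty I(r/s<x)\,I(r/(1-s)<y)\,dr$. Therefore

$$C_n=\int_{(0,1)^n}\int_{(0,\infty)^n}F_{1,n}\Big(\frac{r_1}{s_1},\dots,\frac{r_n}{s_n}\Big)F_{2,n}\Big(\frac{r_1}{1-s_1},\dots,\frac{r_n}{1-s_n}\Big)\,dr\,H^{\otimes n}(ds).$$

The Cauchy–Schwarz inequality in $r$ gives $|C_n|\le R^n\|F_{1,n}\|_2\|F_{2,n}\|_2$.

The same expansion, with $\min(x,y)$ in place of $K$, gives $\mathrm{Var}[f_i(X)]=\sum_{n\ge1}\|F_{i,n}\|_2^2/n!$. Since $R^n\le R$, the Cauchy–Schwarz inequality for the sum over $n$ bounds the correlation by $R$. $\square$

### Proof of Theorem 3.

(i) By (8), (9) and uniqueness of the Laplace transform, the curves coincide if and only if the continuous functions $L_A$ and $L_B$ do. Moreover,

$$E[(XY)^\lambda]=\{\Gamma(1+\lambda)\}^2+\mathrm{Var}[X^\lambda]\,\rho_A(\lambda),\qquad\lambda>-1/2.$$

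Thus the curve determines the moment generating function of $\log(XY)$ near zero, and hence its distribution. Conversely, the distribution determines the curve for $\lambda\ne0$, and at $0$ by continuity.

(ii) Write $m=m_A$. Call a function on $[m,\infty)$ a *branch* if it is continuous, concave, strictly increasing and unbounded. Two branches $a,b$ with $a(m)+b(m)=0$ define a convex function $g$ with minimum $m$ by

$$\{g\le z\}=[-b(z),a(z)],\qquad z\ge m.$$

The function $g_A$ arises in this way. For a branch $a$, define a signed measure on $(m,\infty)$ by

$$\omega_a(dz)=-da'(z)-z\{a'(z)\}^3\,dz.$$

Consider $dg'-g\,du$ on $u>a(m)$. Since $g'(a(z))=1/a'(z)$, its image under $z=g(u)$ is

$$d\{1/a'(z)\}-za'(z)\,dz=\frac{\omega_a(dz)}{a'(z-)\,a'(z)}. \tag{21}$$

By reflection, the same holds on $u<a(m)$ with $b$ in place of $a$. At $u=a(m)$ the measure has nonnegative mass because $g$ is convex. Hence $dg'\ge g\,du$ if and only if $\omega_a\ge0$ and $\omega_b\ge0$.

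The two-sided bound in (7) is equivalent to $a,b\le\log z$ for $z\ge m$, together with $a,b\ge\operatorname{arcosh}(z/2)$ for $z\ge2$.

Now let $a,b$ be the branches of $g_A$. For $0\le\tau\le1$ put

$$a_\tau=(1-\tau)a+\tau b,\qquad b_\tau=\tau a+(1-\tau)b.$$

These are branches, they satisfy the same bounds, and $a_\tau+b_\tau=a+b$. Furthermore,

$$\omega_{a_\tau}=(1-\tau)\omega_a+\tau\omega_b+z\left[(1-\tau)(a')^3+\tau(b')^3-\{(1-\tau)a'+\tau b'\}^3\right]dz. \tag{22}$$

This is nonnegative because $x^3$ is convex for $x>0$. The same is true of $\omega_{b_\tau}$.

Thus $(a_\tau,b_\tau)$ defines a function $A_\tau\in\mathcal A$ with $L_{A_\tau}=L_A$. We take $A^*=A_{1/2}$. It is unique because an even function $g_B$ is determined by $L_B$. Finally, $2A^*(1/2)=m\le g_A(0)=2A(1/2)$. $\square$

### Proof of Theorem 4.

If $A$ is not symmetric, then $a\ne b$, and the functions $A_\tau$ above are all distinct and have the same curve.

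Let $A$ be symmetric, with both branches equal to $s=L_A/2$. On compact subintervals of $(1/2,1)$, the changes of variable from $t$ to $u$ to $z$ are bi-Lipschitz. The factors in (6) and (21) are bounded above and away from zero there. Hence $A$ is strongly convex on some interval if and only if

$$\omega_s\ge c\,dz\quad\text{on some nondegenerate compact interval }I\subset(m,\infty),\text{ for some }c>0. \tag{23}$$

Suppose that $B\ne A$ has the same curve. Its branches are then $s+\kappa$ and $s-\kappa$, with $\kappa\not\equiv0$. Both lie between $\operatorname{arcosh}(z/2)$ and $\log z$ for $z\ge2$, so $\kappa(z)\to0$ as $z\to\infty$. Thus $\kappa$ is not constant, and $\kappa'$ is nonzero somewhere in $(m,\infty)$. By right continuity, $|\kappa'|$ is bounded away from zero on an interval. Equation (22) with $\tau=1/2$ reads

$$\omega_s=\tfrac12(\omega_{s+\kappa}+\omega_{s-\kappa})+3zs'(\kappa')^2\,dz,$$

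and (23) follows.

Conversely, assume (23). Let $\kappa$ be any smooth function supported in the interior of $I$, with sufficiently small $C^2$ norm. Then $s'\pm\kappa'>0$ and

$$\omega_{s\pm\kappa}=\omega_s\mp\kappa''\,dz-z\{(s'\pm\kappa')^3-(s')^3\}\,dz\ge0.$$

In particular $s\pm\kappa$ are concave, so they are branches. By (21) and (6) they define a convex function $B$, which agrees with $A$ near $0$, $1/2$ and $1$. Convexity and agreement near the endpoints give $B\in\mathcal A$. We have $L_B=L_A$, and different choices of $\kappa$ give different functions $B$. $\square$

### Proof of Lemma 5.

An *alternation* of a function is an increasing finite sequence of points at which it takes nonzero values of alternating signs. The function has $n$ sign changes if its longest alternations have $n+1$ points. These all begin with the same sign, which we call the *first sign*.

We use Laguerre's rule of signs (see Pólya and Szegő [17], Part V) in the following form.

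*Let $D\not\equiv0$ be continuous on $[1,\infty)$, with $D(z)=O(z^{-2+\alpha})$ for every $\alpha>0$, and let $D$ have $n<\infty$ sign changes. Then $\Delta(\lambda)=\int_1^\infty z^{-2\lambda-1}D(z)\,dz$ has at most $n$ zeros in $(-1,\infty)$, counted with multiplicity. For large $\lambda$ it has the first sign of $D$.*

For completeness we recall the argument. The case $n=0$ is clear. Otherwise let $z_1$ separate the first two intervals of constant sign. The derivative of $z_1^{2\lambda}\Delta(\lambda)$ is $-2z_1^{2\lambda}$ times the transform of $D(z)\log(z/z_1)$, which has $n-1$ sign changes. Rolle's theorem and induction give the bound. As $\lambda\to\infty$, the contribution of $[1,z_1]$ to $z_1^{2\lambda}\Delta(\lambda)$ diverges with the first sign, while the rest tends to zero.

Put $f=B-A$, so that $f(0)=0$ and $f'=F_B-F_A$ on $[0,1/2)$. The $p$ interior atoms of $\nu_A$ cut $[0,1/2)$ into $p+1$ intervals, on each of which $f'$ is nondecreasing. On the first interval $f'\ge0$ if $\nu_A(\{0\})=0$. On the last, $f'\le0$ if $\nu_A(\{1/2\})=0$.

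Hence $[0,1/2)$ splits into $2p+p_0=d+1$ consecutive intervals, possibly empty, on which $f'$ has alternating weak signs, the last being $\varepsilon(A)$. Consequently:

$$\text{an alternation of }f'\text{ has at most }d+1\text{ points, and one with }d+1\text{ points ends with sign }\varepsilon(A). \tag{24}$$

Now take $D=L_A-L_B\not\equiv0$. Then $\Delta=J_B-J_A$, which has the sign of $\rho_A-\rho_B$.

If $D(z)\ne0$, put $u(z)=\max\{L_A(z),L_B(z)\}/2>0$. When $D(z)>0$ we have $g_A(u(z))=z<g_B(u(z))$. When $D(z)<0$ the roles of $A$ and $B$ are exchanged. So $f$ has the sign of $D(z)$ at the point $t(-u(z))\in(0,1/2)$, and this point decreases strictly with $z$.

An alternation of $D$ with $n+1$ points and initial sign $\sigma$ therefore gives points

$$0<t_n<\dots<t_0<1/2,\qquad \operatorname{sign}f(t_i)=(-1)^i\sigma.$$

Since $f(0)=0$, the function $f'$ has an alternation of $n+1$ points in $(0,t_0)$ ending with sign $\sigma$. By (24), $n\le d$. From now on take a longest alternation of $D$, so that $n$ is its number of sign changes and $\sigma$ its first sign.

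Note that $\rho_A(\infty)-\rho_B(\infty)=2f(1/2)$. There are two cases.

*Case $\sigma f(1/2)>0$.* There is no zero at $\infty$, and there are at most $n\le d$ finite zeros. If there are $d$, then $n=d$, all the zeros are simple, and $\sigma=\varepsilon(A)$ by (24). The sign is $\varepsilon(A)$ for large $\mu$ and at $\infty$, and it changes at each zero.

*Case $\sigma f(1/2)\le0$.* Now $f'$ takes the sign $-\sigma$ somewhere in $(t_0,1/2)$, so (24) gives $n\le d-1$. There are thus at most $d$ zeros in all. If there are $d$, then one is at $\infty$, the other $n=d-1$ are simple, and $-\sigma=\varepsilon(A)$. The sign at $\mu$ is $(-1)^{j-1}\sigma=(-1)^j\varepsilon(A)$. $\square$

### Proof of Lemma 6.

It suffices to prove the assertion for $\Phi(B)=(J_B(\lambda_i))_{i=1}^k$.

All the functions $g_B$ lie between $e^{|u|}$ and $e^{|u|}+e^{-|u|}$. For finite $\lambda$, Taylor's formula in (8) therefore gives, uniformly in $B\in\mathcal A_s$ as $\tau\downarrow0$,

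$$J_{A+\tau(B-A)}(\lambda)=J_A(\lambda)+\tau\int_0^{1/2}h_\lambda(t)\{B(t)-A(t)\}\,dt+O(\tau^2),$$

where

$$h_\lambda(t)=\frac{\{\gamma(t)\}^\lambda}{t(1-t)A(t)},\qquad\gamma(t)=\frac{t(1-t)}{\{A(t)\}^2}.$$

Since $\gamma(t(u))=g_A(u)^{-2}$, the function $\gamma$ is strictly increasing on $(0,1/2]$. Define

$$G_\lambda(w)=\int_0^{1/2}\min(t,w)h_\lambda(t)\,dt,\qquad G_\infty(w)=2w.$$

These are continuous on $[0,1/2]$, because $th_\lambda(t)=O(t^\lambda)$ is integrable. For finite $\lambda$ we have $G_\lambda'(w)=\int_w^{1/2}h_\lambda(t)\,dt$ on $(0,1/2]$. By (10) and (12),

$$\Phi(A+\tau(B-A))=\Phi(A)+\tau\dot\Phi(B)+O(\tau^2),\qquad \dot\Phi(B)=\Big(\int G_{\lambda_i}\,d(\nu_A-\nu_B)\Big)_{i=1}^k. \tag{25}$$

The set $\dot\Phi(\mathcal A_s)$ is convex and contains $0$. We claim that $0$ is an interior point. Otherwise a supporting hyperplane gives a nonzero vector $(c_i)$ such that $G=\sum c_iG_{\lambda_i}$ satisfies $\int G\,d\nu_A\ge\int G\,d\nu$ for all probability measures $\nu$. Every support point of $\nu_A$ then maximizes $G$.

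A nontrivial combination of $l$ distinct real powers has at most $l-1$ positive zeros. We apply this to the powers of $\gamma$ that occur in $G''$.

- If all exponents are finite, then $G''$ has at most $k-1$ zeros and $G'(1/2)=0$.
- If one exponent is $\infty$, then either $G'$ is a nonzero constant or $G''$ has at most $k-2$ zeros.

In both cases Rolle's theorem shows that $G'$ has at most $k-1$ zeros in $(0,1/2)$.

On the other hand, take $p$ interior support points and $p_0$ endpoints in the support. Then $G'$ vanishes at each of the interior points, and strictly between any two consecutive chosen points. Thus $2p+p_0-1\le k-1$. This contradicts $\operatorname{ord}A\ge k$ and proves the claim.

Choose $B_0,\dots,B_k\in\mathcal A_s$ such that the points $\dot\Phi(B_l)$ are the vertices of a simplex with $0$ in its interior. After mixing each $\nu_{B_l}$ with a small multiple of the uniform distribution, we may assume that every $B_l$ has infinite order. Let the simplex contain the ball $|x|\le2r$, with $r>0$.

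For $x$ in this ball, let $B_x$ be the convex combination of the $B_l$ with $\dot\Phi(B_x)=x$. Put

$$\Psi(x)=\tau^{-1}\{\Phi(A+\tau(B_x-A))-\Phi(A)\}.$$

This map is continuous. By (25), we can fix $\tau>0$ so small that $|\Psi(x)-x|\le r$ on the ball. For $|y|\le r$, the map $x\mapsto y+x-\Psi(x)$ then sends the ball into itself, and Brouwer's theorem gives a point $x$ with $\Psi(x)=y$. So $\Phi(A)+\tau y$ is attained by $A+\tau(B_x-A)$, which has infinite order. $\square$

### Proof of Theorem 7.

Put $\mathcal F_s=\mathcal F\cap\mathcal A_s$. By Theorem 3, $B\in\mathcal F$ if and only if $B^*\in\mathcal F_s$. By Theorem 4, $B=B^*$ whenever $B^*$ has finite order.

(i) If a member of $\mathcal F_s$ has order less than $k$, Lemma 5 shows that it is the only member of $\mathcal F_s$. It is then the only member of $\mathcal F$.

(ii) By the same argument, all members of $\mathcal F_s$ now have order at least $k$. By Lemma 6, one of them, $B_\infty$, has infinite order.

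The class $\mathcal A_s$ is compact under uniform convergence, and $B\mapsto\rho_B(\lambda)$ is continuous on it by (8) and (10). Hence $Q(B)=(-1)^j\rho_B(\mu)$ attains its maximum and minimum on $\mathcal F_s$. Lemma 6, applied to the $k+1$ exponents $\lambda_1,\dots,\lambda_k,\mu$, shows that

$$Q(B)\text{ is an interior point of }Q(\mathcal F_s)\text{ whenever }B\in\mathcal F_s\text{ has order greater than }k. \tag{26}$$

So the maximum and the minimum are attained at functions of order exactly $k$. They are distinct, by (26) applied to $B_\infty$.

By Lemma 5, a member of $\mathcal F_s$ of order $k$ is the unique maximizer of $Q$ if it is of upper type. It is the unique minimizer if it is of lower type. There is therefore exactly one member of each type. This description does not involve $\mu$, so the same $A^+$ and $A^-$ serve for every $\mu$.

If $B\in\mathcal F\setminus\{A^-,A^+\}$, then $B^*\notin\{A^-,A^+\}$ by Theorem 4, and (13) follows.

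Finally, consider the part of $Q(\mathcal F_s)$ lying in the open interval $(Q(A^-),Q(A^+))$. It contains $Q(B_\infty)$. It is relatively closed by compactness, and open by (26). It is therefore the whole interval. $\square$

### Proof of Corollary 8.

(i) By Theorem 4, $A^*$ is neither independence nor complete dependence, so $\operatorname{ord}A^*\ge1$. Apply Theorem 7 with $k=1$.

(ii) By the upper bound in (14), it suffices to treat $M_\theta$ with $0<\theta<1$. Put $\beta=1-\theta$, so that $g_{M_\theta}(u)=e^{|u|}+\beta e^{-|u|}$. The function $D_\theta(z)=2\log z-L_{M_\theta}(z)$ is

$$D_\theta(z)=\begin{cases}2\log z,&1\le z\le1+\beta,\\ 2\psi(\beta/z^2),&z\ge1+\beta,\end{cases}\qquad\psi(x)=-\log\frac{1+\sqrt{1-4x}}{2}.$$

The same formula with $\beta=1$ gives $D_0$. The function $\psi$ is increasing and convex on $[0,1/4]$, and $\psi(0)=0$.

Let $\beta\le c<1$. Then $D_\theta-cD_0$ is positive on $(1,1+\beta]$ and decreasing on $[1+\beta,2]$. It is nonpositive on $[2,\infty)$, because $\psi(\beta x)\le\beta\psi(x)$. By Laguerre's rule, $J_{M_\theta}-cJ_\Pi$ has at most one zero in $(-1,\infty)$, and it is positive to the right of such a zero.

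First take $c=\beta$. Since $J_{M_\theta}(-1/2)=2\beta=\beta J_\Pi(-1/2)$, we obtain $\beta\le J_{M_\theta}/J_\Pi<1$ on $[-1/2,\infty)$.

For any $\lambda\ge-1/2$ we may therefore take $c=J_{M_\theta}(\lambda)/J_\Pi(\lambda)$. This gives $J_{M_\theta}(\mu)/J_\Pi(\mu)>c$ for all finite $\mu>\lambda$, that is, $\rho_{M_\theta}(\mu)<\rho_{M_\theta}(\lambda)$. $\square$

### Proof of inequalities (15) and (16).

Put $\beta=1-\theta$ and $v=w/(1-w)$. The formula $\rho_A(1)=\int_0^1A^{-2}\,dt-1$ of Tawn [20] gives

$$\rho_{M_\theta}(1)=\frac{\theta}{2-\theta},\qquad\rho_{T_w}(1)=1-(1-v)^2.$$

Setting both equal to $r$ yields $\theta=2r/(1+r)$, $\beta=(1-r)/(1+r)$ and $v=1-\sqrt{1-r}$.

Substituting $x=e^{-2|u|}$ in (8) gives $J_\Pi(0)=\pi^2/12$ and

$$J_{M_\theta}(0)=\int_0^\beta\frac{\log(1+x)}{x}\,dx,\qquad J_{T_w}(0)=\int_v^1\log\frac{1+x}{1+v}\,\frac{dx}{x}=\int_v^1\frac{-\log x}{1+x}\,dx.$$

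In (20), the measure $H$ of $M_\theta$ has mass $2\theta$ at $1/2$ and the rest at the endpoints. That of $T_w$ has unit masses at $w$ and $1-w$. Hence $\rho_{M_\theta}(-1/2)=\theta$ and $\rho_{T_w}(-1/2)=2\sqrt v/(1+v)$.

The inequalities now follow from Corollary 8 and Theorem 2. All intermediate values are attained by Theorem 7. $\square$

### Proof of Lemma 9.

Since $\varphi_\lambda$ is increasing and $\varphi_\lambda(2x)=2^\lambda\varphi_\lambda(x)+\varphi_\lambda(2)$,

$$W_\lambda=\varphi_\lambda(2)-2^{\lambda-1}|\varphi_\lambda(X)-\varphi_\lambda(Y)|.$$

The variable $\min(X,Y)$ is exponential with rate $\eta$, so

$$E|\varphi_\lambda(X)-\varphi_\lambda(Y)|=2E[\varphi_\lambda(X)]-2E[\varphi_\lambda\{\min(X,Y)\}]=2\Gamma(1+\lambda)\eta^{-\lambda}\varphi_\lambda(\eta).$$

The second moment is given by (9). Substitution in (17) yields (18). $\square$

### Proof of Corollary 10.

For symmetric $B$, fixing $B(1/2)$ is the same as fixing $\rho_B(\infty)$. With this value fixed, (9) and (18) show that $V_\lambda(B)$ is a strictly decreasing affine function of $\rho_B(\lambda)$. The first assertion follows from Theorem 7.

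In the special case we have $j=1$, which gives the direction of the inequalities. A function of order two and lower type has measure $(1-\theta)\delta_0+\theta\delta_w$, with $0<\theta<1$ and $0<w<1/2$. By (12) it has the stated form. $\square$

### Proof of equation (19).

We have $g_{T_w}(u)=\max(e^{|u|},\eta\cosh u)$ with $\eta=e^\delta/\cosh\delta$. As $\delta\downarrow0$, $\varphi_\lambda(\eta)=\delta+O(\delta^2)$ and

$$J_{T_w}(\lambda)=2\int_0^\delta\int_{e^u}^{\eta\cosh u}z^{-2\lambda-1}\,dz\,du=\delta^2+O(\delta^3).$$

By (18),

$$\frac{4V_\lambda(T_w)}{\eta^2}=\left[\frac{\Gamma(1+2\lambda)}{\{\Gamma(1+\lambda)\}^2}-1\right]\delta^2+O(\delta^3).$$

The bracket equals $\mathrm{Var}[X^\lambda]/(E[X^\lambda])^2$, which is positive for $\lambda>0$. For $\lambda=0$, direct integration gives

$$\frac{4V_0(T_w)}{\eta^2}=2\int_0^\delta\log\cosh u\,du-(\log\cosh\delta)^2=\frac{\delta^3}{3}+O(\delta^4).$$

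Dividing the two expressions proves (19). $\square$

## Abstract

Applying the same Box–Cox transformation to both exponential margins of a bivariate extreme value distribution gives a curve of correlations, indexed by the exponent $\lambda>-1/2$. We show that every Pickands dependence function shares its curve with exactly one symmetric one, and we characterize the functions that their curve identifies. Given any finite number of points on the curve, we determine the exact range of every other value. The bounds are attained by piecewise linear functions, which for one given point are the Marshall–Olkin model and a truncated model. The curve is strictly decreasing except under independence and complete dependence, and its limit at $-1/2$ is the maximal correlation. For symmetric models with known margins, we deduce sharp bounds on the asymptotic variance of Suzukawa's estimator of $A(1/2)$, given $A(1/2)$ and the variance of the CFG estimator. For each positive exponent, the ratio of these two variances is unbounded over symmetric models.

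## Keywords

Box–Cox transformation, Markov–Krein theorem, maximal correlation, Pickands dependence function, Steiner symmetrization
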